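# Deterministic Matrix Completion within a Polylogarithmic Factor of the Optimal Error

Claude

*Autonomous unpublished manuscript*

**ABSTRACT:** Heiman, Schechtman and Shraibman showed that a real $n\times n$ matrix $Y$ can be recovered from $dn$ explicitly chosen entries with mean squared error $O(\gamma_2(Y)^2/\sqrt d)$. We keep their recovery rule and change the entries. For all $2\le d\le n$ we construct, in deterministic polynomial time, a sample of at most $dn$ entries whose error is $O(\gamma_2(Y)^2(\log d)^{C}/d)$. The bound does not depend on $n$.

We also show that the least error attainable by any sample of this size has order exactly $\gamma_2(Y)^2\log d/d$, for $d\le n/32$. A spectral gap alone cannot give such rates: we exhibit Ramanujan graphs on which the earlier bound is tight, and which refute a conjecture of the same authors.

**Keywords:** matrix completion; factorization norms; expander graphs; quantum-proof extractors; explicit constructions

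## 1. INTRODUCTION

Suppose that a real $n\times n$ matrix $Y=(y_{ij})$ is hidden, that we may read $dn$ of its entries, and that we must then estimate the rest. This is the *matrix completion problem*. It can be solved only if $Y$ is simple in some sense. Following Srebro et al. [20], we measure simplicity by the factorization norm, or max norm,
$$\gamma_2(Y)=\min\Big\{\max_i|u_i|\cdot\max_j|v_j| \;:\; y_{ij}=\langle u_i,v_j\rangle\text{ for all }i,j\Big\},$$
where $|\cdot|$ is Euclidean length. Throughout, *the algorithm* is the following scheme, whose second step is a semidefinite program.

1. Select a sample $S\subset[n]^2$ and read $Y$ on $S$.
2. Among the matrices that match these values, output one, $X$, of least $\gamma_2$ norm.

Heiman, Schechtman and Shraibman asked how well this works when $S$ is selected deterministically. Their main result is:

**Theorem 1** ([13]). *If $S$ is the edge set of a $d$-regular graph whose nontrivial eigenvalues are at most $\lambda$ in absolute value, then for every $Y$,*
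$$\frac1{n^2}\sum_{i,j}(x_{ij}-y_{ij})^2\le c\,\gamma_2(Y)^2\frac\lambda d .$$

For Ramanujan graphs the rate is $d^{-1/2}$. Later work on deterministic samples goes in two directions. One seeks exact recovery under incoherence assumptions on $Y$ [2, 4]. The other extends Theorem 1 to rectangular matrices [3], to weighted errors on given patterns [9, 15], and to tensors [12]. For efficiently constructed samples and unrestricted $Y$, the best published rate we know of is still $d^{-1/2}$. Random samples do much better: Foygel and Srebro [10] obtain the rate $\log^3d/d$.

Our main result closes this gap up to a power of $\log d$.

**Theorem 2.** *Given integers $2\le d\le n$, one can construct, in deterministic time polynomial in $n$, a set $S\subset[n]^2$ with at most $d$ entries in each row and column, such that for every real $n\times n$ matrix $Y$ the output of the algorithm satisfies*
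$$\frac1{n^2}\sum_{i,j}(x_{ij}-y_{ij})^2\le c\,\gamma_2(Y)^2\frac{(\log d)^C}{d}.$$
*Here $c$ and $C$ are universal constants.*

For example, a matrix of rank $k$ with entries in $[-1,1]$ has $\gamma_2(Y)^2\le k$. To reach error $\epsilon$, Theorem 1 uses order $n(k/\epsilon)^2$ entries, while Theorem 2 uses $n(k/\epsilon)\operatorname{polylog}(k/\epsilon)$.

The next theorem shows that only the exponent $C$ can be improved, and that a spectral hypothesis on $S$ would not suffice.

**Theorem 3.**

*(a) Let $2\le d\le n/32$ and $|S|\le dn$. There is a matrix $Y$ that vanishes on $S$, with $\gamma_2(Y)=1$ and $n^{-2}\sum y_{ij}^2\ge \ln d/(256d)$.*

*(b) For infinitely many $d$ there are a $d$-regular Ramanujan graph, with second eigenvalue bound $\lambda$, and a matrix $Y$ that vanishes on its edges, such that $\gamma_2(Y)=1$ and*
$$\frac1{n^2}\sum_{i,j}y_{ij}^2\ge\frac{\lambda}{3d},\qquad \frac1{n^2}\sum_{i,j}|y_{ij}|\ge\frac1{5d^{1/4}}.$$

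In both cases the algorithm outputs $X=0$, and no other recovery rule can tell $Y$ from $-Y$. Conjecture 3 of [13] predicts mean absolute error $O(\gamma_2(Y)/\sqrt d)$ whenever $\lambda=O(\sqrt d)$. Part (b) disproves it. By Cauchy–Schwarz, the sample of Theorem 2 does attain the predicted error up to a power of $\log d$.

Our sample is a union of about $\log d$ pieces. The piece that controls the $r$-th singular value of $X-Y$ groups the rows and columns into cells of size $r$, and joins the cells by a Ramanujan graph. Most of the work goes into finding a short list of groupings that suits every system of singular vectors.

The use of extractors to beat the eigenvalue bound is due to Wigderson and Zuckerman [23]. Our groupings are a matrix version of the dispersers of Ta-Shma [21] and of Ta-Shma, Umans and Zuckerman [22], combined with the reduction for high min-entropy sources from [11, 19]. We follow the outline of those constructions, but need an analysis for noncommuting matrices in place of sets. The quantum-proof extractors we know do not suffice by themselves. The seed in [8] is too long to enumerate, and the entropy loss in [1, 6] would cost a power of $r$.

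### 1.1. Arbitrary Distributions

For errors weighted by a distribution $P$, Theorem 4 of [13] gives the rate $d^{-1/2}$. If we do not insist on a deterministic construction, the rate in Theorem 3(a) can be reached for every $P$.

**Theorem 4.** *Let $P$ be a probability distribution on $[n]^2$, let $d\ge2$ be an integer, and let $S$ consist of $dn$ independent draws from $P$. With probability at least $1-2e^{-n}$, simultaneously for all $Y$,*
$$\sum_{i,j}p_{ij}(x_{ij}-y_{ij})^2\le c\,\gamma_2(Y)^2\frac{\log d}{d}.$$

So for uniform weights and $2\le d\le n/32$, the best fixed sample has rate $\Theta(\log d/d)$. The proof applies to the $\gamma_2$ ball an entropy potential argument of the kind that Burstein, Iosevich and Krause [5] use for restricted isometries. We claim no novelty for that method.

The exponent $C$ in Theorem 2 is large, and we have not optimized it. We do not know an efficient deterministic construction with $C=1$, nor one that matches Theorem 2 for every $P$.

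## 2. BACKGROUND

We write $\log$ for $\log_2$. The operator, Frobenius and trace norms are $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_{\rm tr}$. Singular values are $s_1\ge s_2\ge\cdots$, and $\langle A,B\rangle=\operatorname{tr}A^\top B$. Functions of symmetric matrices are defined spectrally, and $s_+=\max(s,0)$.

The map $A\mapsto\operatorname{tr}\phi(A)$ is monotone in the semidefinite order if $\phi$ is nondecreasing, and concave if $\phi$ is concave. We also use von Neumann's inequality $\langle A,B\rangle\le\sum_i s_i(A)s_i(B)$.

### 2.1. Ramanujan Graphs

Let $J$ denote the all-ones matrix.

**Theorem 5** ([7, 17]). *For all $L\ge1$ and $D\ge3$ one can construct, in deterministic time polynomial in $L$ and $D$, a $D$-regular bipartite multigraph with $L$ vertices on each side, whose biadjacency matrix satisfies $\|A-\frac DLJ\|\le2\sqrt D$.*

### 2.2. The $\gamma_2$ Norm

The definition gives $|m_{ij}|\le\gamma_2(M)$ and $\|M\|_{\rm tr}\le n\gamma_2(M)$. If $X$ is the output of the algorithm, then
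$$X-Y\text{ vanishes on }S,\qquad\gamma_2(X-Y)\le2\gamma_2(Y).\tag{1}$$

**Theorem 6** (Grothendieck's inequality; see [13, Theorem 7]). *There is a universal constant $K_G$ such that every $M$ with $\gamma_2(M)\le1/K_G$ is a convex combination of rank one sign matrices.*

### 2.3. Entropy and Extractors

We need two facts from quantum information. First, let $(\mathsf Y_\xi)$ be finitely many classical registers and $\mathsf E$ a quantum register. Then the von Neumann entropy $H((\mathsf Y_\xi)_{\xi\in Z},\mathsf E)$ is a nondecreasing and submodular function of the set $Z$. Monotonicity holds because the $\mathsf Y_\xi$ are classical, and submodularity is strong subadditivity [16].

The second fact is that Trevisan's extractor is quantum-proof.

**Theorem 7** ([8, Corollary 5.4]). *There is a constant $c_0$ with the following property. For $1\le k\le m$ and $0<\epsilon\le1/2$ there is a map $\mathrm{Ext}:\{0,1\}^m\times\{0,1\}^\ell\to\{0,1\}^k$, with $\ell=O(\log^3(m/\epsilon))$ and computable in time $\operatorname{poly}(m/\epsilon)$, such that*
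$$\mathbb E_y\sum_z\Big\|\sum_{x:\,\mathrm{Ext}(x,y)=z}Q_x-2^{-k}\Sigma\Big\|_{\rm tr}\le2\epsilon\operatorname{tr}\Sigma$$
*whenever $0\preceq Q_x\preceq I$ are $p\times p$ matrices whose sum $\Sigma$ has $\operatorname{tr}\Sigma\ge c_0\epsilon^{-4}2^kp$.*

The statement in [8] is that Ext is a quantum-proof strong extractor with error $\epsilon$ and entropy loss $4\log(1/\epsilon)+O(1)$. We have specialized it to the state $\sum_x|x\rangle\langle x|\otimes Q_x/\operatorname{tr}\Sigma$, whose conditional min-entropy is at least $\log(\operatorname{tr}\Sigma/p)$.

**Corollary 8.** *There is a constant $c_1$ with the following property. Let $m,L\ge1$ and $\ell\ge c_1\log^3(m/\epsilon)$ be integers, where $0<\epsilon\le1/2$, and put $T=c_1\epsilon^{-5}$. There are maps $e_y:\{0,1\}^m\to[L]$, indexed by $y\in\{0,1\}^\ell$ and computable in time $\operatorname{poly}(m/\epsilon)$, such that*
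$$\mathbb E_y\sum_z\operatorname{tr}\Big(\sum_{x:\,e_y(x)=z}Q_x-TI\Big)_+\le2\epsilon Lp$$
*whenever $0\preceq Q_x\preceq I$ are $p\times p$ matrices with $\Sigma=\sum_xQ_x\preceq LI$.*

*Proof.* If $L\le T$ use a constant map, and if $L\ge2^m$ use an injection. Otherwise use Ext with $L/T\le2^k<2L/T$, ignoring surplus seed bits. The bound is trivial when $\operatorname{tr}\Sigma\le\epsilon Lp$. In the remaining case Theorem 7 applies, provided $c_1\ge\max(2,2c_0)$. Since $2^{-k}\Sigma\preceq TI$, every symmetric $W$ satisfies $\operatorname{tr}(W-TI)_+\le\|W-2^{-k}\Sigma\|_{\rm tr}$, and the claim follows. ∎

## 3. PROOF OF THEOREM 2

We begin with a statement about partitioning the rows of a matrix, which does not refer to completion.

Let $F$ be a real matrix whose rows carry labels from a finite set $\Omega$. A label may be used any number of times. For $B\subset\Omega$, let $F_B$ be the submatrix of rows with label in $B$, and write $F_x=F_{\{x\}}$.

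**Definition 9.** *The matrix $F$ is an $L$-source if $\|F\|^2\le L$ and $\|F_x\|\le1$ for all $x\in\Omega$. For a map $h$ on $\Omega$, let*
$$\Phi_h(F)=\sum_{B\text{ a fiber of }h}\operatorname{tr}\min(F_B^\top F_B,1).$$
*A family $\mathcal H$ of maps on $\Omega$ is $(L,\delta)$-spreading, where $0<\delta\le 1$, if for every $L$-source $F$ some $h\in\mathcal H$ has $\Phi_h(F)\ge\delta\|F\|_F^2$.*

For instance, the indicator vector of a set $A$ with $|A|\le L$ is an $L$-source, and in that case $\Phi_h=|h(A)|$.

**Theorem 10.** *There is a constant $c_2$ with the following property. For powers of two $r\le n$, with $L=n/r$ and $t=(\log4r)^{c_2}$, one can construct in deterministic time $\operatorname{poly}(n)$ an $(L,1/t)$-spreading family $\mathcal H_r$ of at most $t$ maps $[n]\to[L]$.*

The proof is in Section 4. Say that $h$ *paves* $F$ if $\|F_B\|\le1$ for every fiber $B$ of $h$.

**Corollary 11.** *For every $k\ge1$, each $L$-source on $[n]$ can be written as $F=F^{(1)}+\dots+F^{(k)}+E$, where each $F^{(i)}$ is paved by a member of $\mathcal H_r$ and $\|E\|_F\le e^{-k/(2t)}\|F\|_F$.*

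*Proof.* Take $h$ with $\Phi_h(F)\ge\|F\|_F^2/t$. On each fiber $B$, split the singular values of $F_B$ as $s=\min(s,1)+(s-1)_+$. This gives $F=F^{(1)}+E$, where $h$ paves $F^{(1)}$.

Each $E_B$ equals $F_B$ multiplied on the right by a contraction, so $\|E_x\|\le1$. Also $E_B^\top E_B\preceq F_B^\top F_B$. Hence $E$ is again an $L$-source. Since $(s-1)_+^2\le s^2-\min(s^2,1)$, we have $\|E\|_F^2\le(1-1/t)\|F\|_F^2$. Now repeat with $E$. ∎

### 3.1. The Sample

We may assume that $n$ is a power of two. Otherwise, round $n$ up, restrict the resulting sample to $[n]^2$, and pad $X-Y$ with zeros. This costs a factor of at most $4$ in the error.

Fix a power of two $K$ with $2\le K\le n$, and put $t=(\log4K)^{c_2}$. For each $r\in\{1,2,4,\dots,K\}$, let $L=n/r$ and $D=4K/r$, and do the following.

1. For each $h\in\mathcal H_r$, cut the fibers of $h$ into cells of size at most $r$. At most $L+n/r=2L$ cells are needed. Call them $C_{h,w}$, $w\in[2L]$, allowing empty cells.
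2. Let $A$ be the matrix of Theorem 5 with degree $D$ and $2L$ vertices on each side.
3. Put $C_{h,w}\times C_{h',w'}$ into $S$ for all $h,h'\in\mathcal H_r$ and all $w,w'$ with $a_{ww'}>0$.

This takes polynomial time. Every row and column receives at most
$$t^2\cdot Dr\cdot\log2K=4Kt^2\log2K\tag{2}$$
entries.

**Lemma 12.** *Let $N=UV^\top$ vanish on $S$. If the $n\times r$ matrices $F$ and $G$ are paved by $h,h'\in\mathcal H_r$ respectively, then*
$$|\langle N,FG^\top\rangle|\le\frac{2n}{\sqrt{rK}}\|U\|_F\|V\|_F.$$

*Proof.* Let $\Xi_w=U_{C_{h,w}}^\top F_{C_{h,w}}$ and $\Xi'_w=V_{C_{h',w}}^\top G_{C_{h',w}}$. By the paving assumption,
$$\sum_w\|\Xi_w\|_F^2\le\|U\|_F^2,\qquad \sum_w\|\Xi'_w\|_F^2\le\|V\|_F^2.$$
The block $C_{h,w}\times C_{h',w'}$ contributes $\langle\Xi_w,\Xi'_{w'}\rangle$ to $\langle N,FG^\top\rangle$. This contribution is zero when $a_{ww'}>0$. Therefore
$$\langle N,FG^\top\rangle=\sum_{w,w'}\Big(1-\frac{2L}Da_{ww'}\Big)\langle\Xi_w,\Xi'_{w'}\rangle.$$
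The lemma follows because $\|J-\frac{2L}DA\|\le4L/\sqrt D=2n/\sqrt{rK}$. ∎

### 3.2. Bounding the Error

Let $M$ vanish on $S$, with $\gamma_2(M)\le1$. Put $\sigma_i=s_i(M)/n$ and $k=\lceil2t\ln K\rceil$. We claim that
$$\sigma_r\le\frac{10k^2}{\sqrt{rK}}\qquad\text{for }r=1,2,4,\dots,K.\tag{3}$$

Let $f$ and $g$ be the $n\times r$ matrices whose columns are the top $r$ left and right singular vectors of $M$, scaled to length $\sqrt n$. Denote their rows by $f_i$ and $g_j$, and set
$$\alpha_i=\max(\sqrt r,|f_i|),\qquad \beta_j=\max(\sqrt r,|g_j|).$$
Then $\sum\alpha_i^2\le2rn$ and $\sum\beta_j^2\le2rn$. The matrices $F$ and $G$ with rows $f_i/\alpha_i$ and $g_j/\beta_j$ are $(n/r)$-sources, of Frobenius norm at most $\sqrt n$.

The matrix $N=(\alpha_im_{ij}\beta_j)$ vanishes on $S$. Since $\gamma_2(M)\le1$, it factors as $UV^\top$ with $\|U\|_F\|V\|_F\le2rn$. Moreover,
$$n^2r\sigma_r\le n^2(\sigma_1+\dots+\sigma_r)=\langle M,fg^\top\rangle=\langle N,FG^\top\rangle.$$

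By Corollary 11, write $F=\tilde F+E$ and $G=\tilde G+E'$. Here $\tilde F$ and $\tilde G$ are sums of $k$ paved matrices each, and $\|E\|_F,\|E'\|_F\le\sqrt n/K$. Lemma 12 gives
$$|\langle N,\tilde F\tilde G^\top\rangle|\le\frac{4k^2n^2r}{\sqrt{rK}}.$$
For any $n\times r$ matrices $F',G'$, the bound $|m_{ij}|\le1$ gives
$$|\langle N,F'G'^\top\rangle|\le\sum_i\alpha_i|F'_i|\sum_j\beta_j|G'_j|\le2rn\|F'\|_F\|G'\|_F.$$
As $\|\tilde F\|_F\le2\sqrt n$, the remainder $FG^\top-\tilde F\tilde G^\top=EG^\top+\tilde FE'^\top$ contributes at most $6n^2r/K$. Thus $\sigma_r\le4k^2/\sqrt{rK}+6/K$, which proves (3).

Group the indices below $K$ into intervals $[r,2r)$, and use $\sum_i\sigma_i\le1$ for the rest:
$$\frac{\|M\|_F^2}{n^2}=\sum_i\sigma_i^2\le\sum_{r=1,2,4,\dots,K/2}r\sigma_r^2+\sigma_K\le\frac{100k^4\log2K}{K}.$$

Take $K$ to be the largest power of two for which (2) is at most $d$. Then $d/(\log d)^{O(1)}\le K\le d$, and Theorem 2 follows from (1). If no $K\ge2$ qualifies, then $d$ is bounded by a constant and $S=\emptyset$ suffices. ∎

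## 4. PROOF OF THEOREM 10

We first treat $L$-sources on $\{0,1\}^m$ for small $L$, then for all $L$, and finally remove the dependence on the size of the domain. Throughout, $\tau=\|F\|_F^2$, and we assume $\tau>0$. Call an $L$-source *flat* if all eigenvalues of $F^\top F$ lie in $(L/2,L]$. A flat $L$-source with $p$ columns has $Lp\le2\tau$.

**Lemma 13.** *Let $L$ be a power of two.*

*(a) If $\mathcal G$ is an $(L,\delta)$-spreading family of maps $\Omega\to\Omega'$, and $\mathcal H$ is $(L,\delta')$-spreading on $\Omega'$, then the maps $h\circ g$ form an $(L,\delta\delta')$-spreading family.*

*(b) Let $\delta\le1$. Suppose a nonempty family has $\max_h\Phi_h(F)\ge\delta\tau$ for all flat $L'$-sources, for $L'=2,4,\dots,L$. Then it is $(L,\delta/\log2L)$-spreading.*

*(c) There is an $(L,\Omega(1/\log2L))$-spreading family of $2^{O(\log^32m)}\log2L$ maps $\{0,1\}^m\to[L]$, each computable in time $\operatorname{poly}(m)$.*

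*Proof.* (a) Given $F$ and $g$, let $F'_z$ be the square root of $\min(F_B^\top F_B,1)$, where $B=g^{-1}(z)$. Stacking these gives an $L$-source $F'$ on $\Omega'$ with $\|F'\|_F^2=\Phi_g(F)$. By monotonicity, $\Phi_{h\circ g}(F)\ge\Phi_h(F')$.

(b) One of the intervals $[0,1],(1,2],\dots,(L/2,L]$ contains eigenvalues of $F^\top F$ whose sum is at least $\tau/\log2L$. Let the columns of $W$ be the corresponding orthonormal eigenvectors. Then $\Phi_h(F)\ge\Phi_h(FW)$ for every $h$. Either $FW$ is a flat $L'$-source with $L'\ge2$, or $\|FW\|\le1$ and $\Phi_h(FW)=\|FW\|_F^2$.

(c) Let $F$ be a flat $L'$-source. Apply Corollary 8 with $L'$, $\epsilon=1/8$ and $Q_x=F_x^\top F_x$. For some $y$, the fibers of $e_y$ satisfy $\sum_B\operatorname{tr}(F_B^\top F_B-TI)_+\le\tau/2$. Hence $\Phi_{e_y}(F)\ge\tau/(2T)$. Take all these maps, for all $L'$, and use (b). ∎

### 4.1. Sources of Small Norm

The maps in the next lemma follow the lossless condenser of [22] and use Nisan–Wigderson designs [18]. We analyze them with an entropy argument.

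**Lemma 14.** *There is a constant $c_3$ such that, for integers $\ell\ge1$ and $m\ge c_3\ell^{10}$, there is a $(2^\ell,1/2)$-spreading family of at most $m^{20}$ maps $\{0,1\}^m\to\{0,1\}^{\lfloor m^{3/4}\rfloor}$. The maps can be listed and evaluated in time $\operatorname{poly}(m)$.*

*Proof.* Put $L=2^\ell$, $b=\ell+5$ and $N=16b^2$. Choose $q=2^a$ with $2m\le q<4m$, and identify $\mathbb F_q$ with $\{0,1\}^a$. For $Z\subset\mathbb F_q$, let $h_Z(x)$ be the list of values on $Z$ of the polynomial $\sum_ix_i\xi^{i-1}$.

*The family.* Greedily choose words $w_1,\dots,w_N\in[16]^a$, any two of which agree in at most $a/2$ places. This is possible because each word excludes at most $2^a16^{a/2}=16^a/q$ words, and $N\le q$. For $y\in\{0,1\}^{[a]\times[16]}$, define
$$\xi_j(y)=\big(y(i,w_j(i))\big)_{i\in[a]}\in\mathbb F_q.$$
Let $Z(j,y)$ consist of all points $\xi_{j'}(y')$, where $j'<j$ and $y'$ agrees with $y$ outside the $a$ coordinates read by $\xi_j$. Each $j'$ contributes at most $2^{a/2}$ points, so $|Z(j,y)|\le N\sqrt q$.

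Our family consists of the maps $h_{Z(j,y)}$. If $c_3$ is large, there are at most $Nq^{16}\le m^{20}$ of them, and each outputs at most $aN\sqrt q\le m^{3/4}$ bits.

*A potential.* Let $F$ be an $L$-source and put $A_x=F_x^\top F_x$. Choose independent uniform thresholds $\theta_x\in[0,1]$, and let $\Pi_x$ be the spectral projection of $A_x$ for $(\theta_x,1]$. Then $\mathbb E\Pi_x=A_x$. With $\Pi_B=\sum_{x\in B}\Pi_x$, define
$$\psi(Z)=\mathbb E\sum_{B\text{ a fiber of }h_Z}\operatorname{tr}(\Pi_B\ln\Pi_B).$$

Fix an outcome with $\tau'=\sum_x\operatorname{tr}\Pi_x>0$. In the state $\sum_x|x\rangle\langle x|\otimes\Pi_x/\tau'$ on registers $\mathsf X,\mathsf E$, the sum inside the expectation equals
$$\tau'\ln\tau'-\tau'H(h_Z(\mathsf X),\mathsf E),$$
with entropy in natural units. By Section 2.3, the decrement
$$\Delta(Z,\xi)=\psi(Z)-\psi(Z\cup\{\xi\})$$
is therefore nonnegative, and nonincreasing in $Z$. Also $\psi(\mathbb F_q)=0$, since $h_{\mathbb F_q}$ is injective and each $\Pi_x$ is a projection. Hence $\psi\ge0$.

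Independence gives
$$\mathbb E\operatorname{tr}\Big(\sum_x\Pi_x\Big)^2=\tau+\sum_{x\ne x'}\operatorname{tr}A_xA_{x'}\le(L+1)\tau.$$
Together with $s\ln s\le s\ln L+s^2/L-s$, this yields
$$\psi(\emptyset)\le\tau\ln L+\tau/L\le b\tau.\tag{4}$$

Let $Z_0$ consist of $b$ independent uniform points of $\mathbb F_q$. Distinct $x,x'$ collide under $h_{Z_0}$ with probability at most $2^{-b}$. Using $s\ln s\le s^2-s$, we get
$$\mathbb E\,\psi(Z_0)\le2^{-b}\sum_{x\ne x'}\operatorname{tr}A_xA_{x'}\le2^{-b}L\tau=\tau/32.\tag{5}$$

*A good member of the family.* By (4) and telescoping,
$$\sum_{j=1}^N\mathbb E_y\,\Delta\big(\{\xi_1(y),\dots,\xi_{j-1}(y)\},\xi_j(y)\big)\le b\tau.$$
So we can fix $j$, and the coordinates of $y$ not read by $\xi_j$, so that the conditional expectation of the $j$-th term is at most $b\tau/N$. As the other coordinates vary, $\xi_j$ is uniform on $\mathbb F_q$, while $\xi_1,\dots,\xi_{j-1}$ stay in the fixed set $Z=Z(j,y)$. Hence $\mathbb E_\xi\Delta(Z,\xi)\le b\tau/N$.

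Adding the points of $Z_0$ to $Z$ one at a time, and using (5), gives
$$\psi(Z)\le\mathbb E\,\psi(Z\cup Z_0)+\frac{b^2\tau}N\le\frac\tau{32}+\frac\tau{16}<\frac\tau{10}.$$

For $s>0$ we have $\min(s,1)\ge s-s\ln s-1/e$. Sum this over the nonzero eigenvalues of each $\Pi_B$, of which there are at most $\operatorname{tr}\Pi_B$. By concavity,
$$\Phi_{h_Z}(F)\ge\mathbb E\sum_B\operatorname{tr}\min(\Pi_B,1)\ge\tau-\psi(Z)-\tau/e\ge\tau/2.\qquad∎$$

**Corollary 15.** *Let $m$ be sufficiently large and $\ell=\lceil\log^4m\rceil$. For every power of two $L\le2^\ell$ there is an $(L,1/m)$-spreading family of at most $m^{81}$ maps $\{0,1\}^m\to[L]$, which can be listed and evaluated in time $\operatorname{poly}(m)$.*

*Proof.* Every $L$-source is a $2^\ell$-source. Apply Lemma 14 repeatedly until the length drops below $c_3\ell^{10}$, and compose by Lemma 13(a). There are $O(\log\log m)$ steps, and at most $m^{20\sum_{i\ge0}(3/4)^i}=m^{80}$ compositions. Finish with Lemma 13(c), which now needs only $2^{O((\log\log m)^3)}\le m$ maps. The resulting spreading parameter is $(\log m)^{-O(1)}\ge1/m$. ∎

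### 4.2. Sources of Any Norm

The next lemma lets one part of the label serve as a seed for the other. For a matrix labelled by $U\times V$, write $F_u=F_{\{u\}\times V}$.

**Lemma 16.** *Let $F$ be labelled by $U\times V$, with $\|F_{(u,v)}\|\le1$ for all $u,v$. Let $R\ge1$ be an integer and $\kappa>1$. Let $Q_u$ be the spectral projection of $F_u^\top F_u$ for $(R,\kappa R]$, and suppose that*
$$\sum_u\|F_uQ_u\|_F^2\ge\tau/\kappa.\tag{6}$$
*Let $\mathcal G$ be an $(R,\delta)$-spreading family of maps $V\to[R]$, and put $\alpha=\delta/\kappa^2$. Suppose that a map $e$ on $U\times[R]$ and a number $T\ge1$ satisfy*
$$\sum_z\operatorname{tr}(W_z-TI)_+\le\frac{\alpha^2\tau}{16},\qquad\text{where }W_z=\sum_{(u,y):\,e(u,y)=z}Q_u.\tag{7}$$
*Then for some $g\in\mathcal G$, the map $h(u,v)=e(u,g(v))$ has $\Phi_h(F)\ge\alpha^4\tau/(64T)$.*

*Proof.* Let $F'$ be the matrix with $F'_u=F_uQ_u/\sqrt\kappa$. The block diagonal matrix $\bigoplus_uF'_u$, labelled by $V$, is an $R$-source with squared Frobenius norm at least $\tau/\kappa^2$. Choose $g$ with $\Phi_g(\bigoplus_uF'_u)\ge\alpha\tau$.

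Obtain $G$ from $F'$ by capping the singular values at $1$, separately on each set of rows $C=\{u\}\times g^{-1}(y)$. Then $\|G\|_F^2\le\tau$. Since $G_C=G_CQ_u$, we have $G_C^\top G_C\preceq Q_u$, and also
$$\langle G,F\rangle=\sqrt\kappa\,\langle G,F'\rangle\ge\Phi_g\Big(\bigoplus_uF'_u\Big)\ge\alpha\tau.$$

Let $(a_i,b_i)$ list the pairs $(s_j(F_B),s_j(G_B))$, over all $j$ and all fibers $B$ of $h$. Then $\sum a_i^2=\tau$ and $\sum b_i^2\le\tau$, and von Neumann's inequality gives $\sum a_ib_i\ge\alpha\tau$.

On $B=h^{-1}(z)$ we have $G_B^\top G_B\preceq W_z$. So, with $b_i'=\min(b_i,\sqrt T)$, condition (7) gives
$$\sum(b_i-b'_i)^2\le\sum(b_i^2-T)_+\le\alpha^2\tau/16.$$
By Cauchy–Schwarz, $\sum a_ib_i'\ge3\alpha\tau/4$.

Let $\theta=4\sqrt T/\alpha\ge1$. The terms with $a_i>\theta$ contribute at most $\sqrt T\tau/\theta=\alpha\tau/4$ to the last sum. A second use of Cauchy–Schwarz gives $\sum_{a_i\le\theta}a_i^2\ge\alpha^2\tau/4$. Therefore
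$$\Phi_h(F)=\sum_i\min(a_i^2,1)\ge\frac{\alpha^2\tau}{4\theta^2}=\frac{\alpha^4\tau}{64T}.\qquad∎$$

To verify (7) we will use
$$\sum_uQ_u\preceq F^\top F/R,\tag{8}$$
which holds because $RQ_u\preceq F_u^\top F_u$.

**Lemma 17.** *For $m\ge2$ and every power of two $L\le2^m$ there is an $(L,m^{-O(1)})$-spreading family of $m^{O(1)}$ maps $\{0,1\}^m\to[L]$. It can be tabulated in time $2^{O(m)}$.*

*Proof.* A constant map is $(L,1/L)$-spreading, so we may assume that $m$ is large. Let $\ell=\lceil\log^4m\rceil$, $R=2^\ell$ and $\kappa=4m$. By Lemma 13(b), it suffices to build a family for flat $L$-sources, for each $L$, and take a union. Corollary 15 covers $L\le R$. So let $F$ be a flat $L$-source with $p$ columns, where $L\ge2R$.

We first find a place to split the label. For a prefix $u\in\{0,1\}^i$, let $\Sigma_u$ be the sum of $F_x^\top F_x$ over all $x$ extending $u$. Among the eigenvalues of the matrices $\Sigma_u$ with $u\in\{0,1\}^i$, let $\mu_i$ be the sum of those above $R$, and let $\nu_i$ be the sum of those in $(R,\kappa R]$. Then $\mu_0=\tau$ and $\mu_m=0$.

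Let $\Pi$ be the spectral projection of $\Sigma_u$ for $(\kappa R,\infty)$. Its rank is at most $\operatorname{tr}\Sigma_u/(\kappa R)$. We have $\Sigma_u=\Sigma_{u0}+\Sigma_{u1}$. For either child $u'$, the trace $\operatorname{tr}\Pi\Sigma_{u'}$ is at most $R\operatorname{tr}\Pi$ plus the sum of the eigenvalues of $\Sigma_{u'}$ above $R$. Summing over $u$,
$$\mu_i-\nu_i\le\mu_{i+1}+2\tau/\kappa.$$
Summing over $0\le i<m$ gives $\sum_i\nu_i\ge\tau/2$. So for some $i$, condition (6) holds with $U=\{0,1\}^i$ and $V=\{0,1\}^{m-i}$.

Regard $U$ and $V$ as subsets of $\{0,1\}^m$ by padding with zeros. Take $\mathcal G$ from Corollary 15 with range $[R]$, so that $\alpha=1/(16m^3)$. Take the maps $e_y$ from Corollary 8, with $L/R$ in place of $L$ and with $\epsilon=\alpha^2/64$. The seed length $\ell$ is sufficient because $m$ is large, and $T=m^{O(1)}$.

Identify $[R]$ with $\{0,1\}^\ell$ and put $e(u,y)=(y,e_y(u))$. This map takes at most $L$ values. By (8) and Corollary 8,
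$$\sum_z\operatorname{tr}(W_z-TI)_+\le R\cdot2\epsilon\frac LRp\le4\epsilon\tau=\frac{\alpha^2\tau}{16}.$$
Lemma 16 now gives a map $h$ with $\Phi_h(F)\ge m^{-O(1)}\tau$. The family consists of these maps for all $i$ and all $g\in\mathcal G$, and it does not depend on $F$. ∎

### 4.3. Removing the Dependence on $n$

*Proof of Theorem 10.* Write $r=2^m$, and identify $[n]$ with $U\times V$, where $U=[L]$ and $V=\{0,1\}^m$. Every $L$-source has $F_u^\top F_u\preceq rI$. Put the projection $\pi(u,v)=u$ in the family. If $m\le2$ then $\Phi_\pi(F)\ge\tau/4$, so assume $m\ge3$.

The eigenvalues of the matrices $F_u^\top F_u$ lie in the intervals $[0,4]$ and $(R,2R]$, for $R=4,8,\dots,r/2$. One of these intervals contains eigenvalues whose sum is at least $\tau/m$. If it is $[0,4]$, then $\Phi_\pi(F)\ge\tau/(4m)$. Otherwise (6) holds for some $R$, with $\kappa=m$.

Take $\mathcal G$ from Lemma 17 with range $[R]$, so that $\alpha=m^{-O(1)}$. Let $e(u,y)$ be the $y$-th neighbor of $u$ in the graph of Theorem 5 with degree $R$ and $L$ vertices on each side. By (8), the matrix $\bar W=\frac RL\sum_uQ_u$ satisfies $\bar W\preceq I$. By Theorem 5 and (8),
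$$\sum_z\|W_z-\bar W\|_F^2\le4R\sum_u\|Q_u\|_F^2=4R\sum_u\operatorname{tr}Q_u\le4\tau.$$

Let $T=1+16/\alpha^2$. We have $W_z-TI\preceq W_z-\bar W-(T-1)I$, and $(s-c)_+\le s^2/(4c)$ for $c>0$. Hence
$$\sum_z\operatorname{tr}(W_z-TI)_+\le\frac{\tau}{T-1},$$
which is (7). Lemma 16 gives a map $h:[n]\to[L]$ with $\Phi_h(F)\ge m^{-O(1)}\tau$.

Let $\mathcal H_r$ consist of $\pi$ and of these maps, for all $R$ and $g$. It has $m^{O(1)}$ members. Since $2^m\le n$, it is constructed in time $\operatorname{poly}(n)$. ∎

## 5. PROOF OF THEOREM 3

**(a)** Let $k=\max(1,\lfloor n\ln d/(64d)\rfloor)$. We claim that every rectangle $A\times B$ with $|A|,|B|\ge n/2$ contains a $k\times k$ rectangle disjoint from $S$. For $k=1$ this holds because $n^2/4>dn$.

For $k\ge2$ we use the counting argument of Kővári, Sós and Turán [14]. At least $n/4$ columns of $B$ contain at most $4d$ entries of $S$. Choose $k$ distinct rows of $A$ at random. Since $k\le n/4$, such a column has no entry of $S$ in these rows with probability at least
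$$(1-16d/n)^k\ge e^{-32dk/n}\ge d^{-1/2}.$$
So some choice of rows leaves at least $n/(4\sqrt d)\ge k$ such columns. This proves the claim.

Remove such rectangles one after another, together with their rows and columns, until more than half of the rows are used. Let $Y$ be the indicator matrix of their union. Up to permutations it is block diagonal with all-ones blocks, so $\gamma_2(Y)=1$. It has at least $nk/2\ge n^2\ln d/(256d)$ ones.

**(b)** Let $q\ge5$ be a prime with $q\equiv2\pmod3$. The vertices are the $n=q^3$ polynomials $ax^3+bx^2+cx$ over $\mathbb F_q$. Join two of them if their difference is a nonzero multiple of $x$, or of $(x+s)^3-s^3$ for some $s\in\mathbb F_q$.

This is a Cayley graph of degree $d=q^2-1$. Its generators lie on the $q+1$ lines spanned by $(0,0,1)$ and the vectors $(1,3s,3s^2)$. A nonzero linear functional vanishes on $j\le2$ of these lines, and the corresponding eigenvalue is $jq-(q+1)$. Hence $\lambda\le q+1\le2\sqrt{d-1}$.

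For a vertex $f$, let $Z(f)=\sum_xe^{2\pi if(x)/q}$, and put $y_{fg}=\operatorname{Re}Z(f-g)/q$. This is the Gram matrix of unit vectors in $\mathbb R^{2q}$, so $\gamma_2(Y)=1$. Cubing permutes $\mathbb F_q$, so every generator is a permutation polynomial. Thus $Y$ vanishes on the edges.

Let $f$ be uniform and $W=\operatorname{Re}Z(f)$. Orthogonality of characters gives $\mathbb E|Z|^2=q$ and $\mathbb EZ^2\ge0$, so $\mathbb EW^2\ge q/2$. It also gives $\mathbb E|Z|^4\le2q^2$, since $x_1+x_2$ and $x_1^2+x_2^2$ determine the multiset $\{x_1,x_2\}$. By Hölder's inequality,
$$\mathbb E|W|\ge\frac{(\mathbb EW^2)^{3/2}}{(\mathbb EW^4)^{1/2}}\ge\frac{\sqrt q}4.$$
So the mean square of the entries of $Y$ is at least $1/(2q)\ge\lambda/(3d)$. Their mean absolute value is at least $1/(4\sqrt q)\ge1/(5d^{1/4})$. ∎

## 6. PROOF OF THEOREM 4

Let $\mathcal A$ be the set of rank one sign matrices, so $|\mathcal A|\le4^n$. Put $N=dn$ and $\Lambda=1+\ln(1+4d)\ge3$. Call $S$ *bad* if some $M\in\operatorname{conv}\mathcal A$ vanishes on $S$ and has $\sum p_{ij}m_{ij}^2\ge800\Lambda/d$. By (1) and Theorem 6, it suffices to show that $S$ is bad with probability at most $2e^{-n}$.

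Draw $2N$ independent entries from $P$, indexed by $\Omega=[N]\times\{0,1\}$. Choose one index from each pair independently and uniformly, and call the resulting set $\Omega_0$. The entries at $\Omega_0$ form $S$, and the others form an independent copy of $S$. We regard matrices as functions on $\Omega$.

Let $\mathcal E$ be the event that some $M\in\operatorname{conv}\mathcal A$ vanishes on $\Omega_0$ and has $\sum_\omega M(\omega)^2\ge400\Lambda n$. If $S$ is bad, fix a witness $M$ and apply Chebyshev's inequality to the independent copy, using $m_{ij}^4\le m_{ij}^2$. This shows that $\mathcal E$ has conditional probability at least $1/2$. It remains to prove $\Pr(\mathcal E)\le e^{-n}$. We do so with the $2N$ entries fixed.

*Approximating $M$.* For $\theta\in\mathbb R^\Omega$, let $A_\theta$ be the average of $A\in\mathcal A$ with weights proportional to $e^{\langle\theta,A\rangle}$. For $M\in\operatorname{conv}\mathcal A$, put
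$$\Psi(\theta)=\ln\frac1{|\mathcal A|}\sum_{A\in\mathcal A}e^{\langle\theta,A-M\rangle}.$$
Then $\Psi(0)=0$. Also $\Psi\ge-n\ln4$, since some exponent is nonnegative. The partial derivatives satisfy $\partial_\omega\Psi=A_\theta(\omega)-M(\omega)$ and $\partial_\omega^2\Psi\le1$.

Start from $\theta=0$ and run phases $j=1,2,\dots$. In phase $j$, as long as some $\omega$ has $|A_\theta(\omega)-M(\omega)|>2^{-j}$, move $\theta_\omega$ by $2^{-j}$ against the derivative. Each move lowers $\Psi$ by at least $4^{-j}/2$. So the numbers $t_j$ of moves satisfy $\sum_j4^{-j}t_j\le3n$.

Let $\theta^j$ be the vector at the end of phase $j$. Then $2^j\theta^j$ is an integer vector of $\ell_1$ norm at most $k_j=n+\sum_{i\le j}2^{j-i}t_i$, and
$$\max_\omega|A_{\theta^j}(\omega)-M(\omega)|\le2^{-j},\qquad\sum_j4^{-j}k_j\le7n.\tag{9}$$

*A union bound.* Let $B(j,\theta)=\{\omega:|A_\theta(\omega)|>2^{-j}\}$. For $k\ge n$, the number of vectors in $\mathbb Z^\Omega$ of $\ell_1$ norm at most $k$ is at most $\binom{4N+k}k\le e^{\Lambda k}$. A fixed set $B$ misses $\Omega_0$ with probability at most $2^{-|B|}\le e^{-|B|/2}$.

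So the following holds outside an event of probability at most $\sum_{j\ge1,\,k\ge n}e^{-k-j}\le e^{-n}$. Whenever $k\ge n$, the vector $2^j\theta$ is integral with $\ell_1$ norm at most $k$, and $B(j,\theta)$ misses $\Omega_0$, we have
$$|B(j,\theta)|\le2\big((\Lambda+1)k+j\big).$$

Assume this, and let $M\in\operatorname{conv}\mathcal A$ vanish on $\Omega_0$. By (9), the set $B(j,\theta^j)$ misses $\Omega_0$ and contains every $\omega$ with $|M(\omega)|>2^{1-j}$. Therefore
$$\sum_\omega M(\omega)^2\le\sum_{j\ge1}4^{2-j}|B(j,\theta^j)|\le32\Big(7(\Lambda+1)n+\frac49\Big)<400\Lambda n,$$
and $\mathcal E$ does not occur. ∎
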